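# The Kernel Similarity Metric and the Reduced MICo Distance: A Short Proof of Equivalence

Claude

*Autonomous unpublished manuscript*

## Abstract

Behavioural metrics are used in reinforcement learning to decide which states should have similar representations. The main theorem of Castro et al. (2023) identifies one such distance, the reduced MICo distance, with the squared Hilbert space distance of a kernel $k^\pi$. We prove this theorem by adding two fixed-point equations. The rewards cancel, which gives the stronger identity $k^\pi=\frac1{1-\gamma}-\frac12U^\pi$, where $U^\pi$ is the MICo distance. This step replaces two inductive lemmas and a limiting argument. We also recover the Euclidean embedding guarantees of that paper. Finally, we show that its additive value function bound fails as stated, and prove a sharp square-root bound in its place.

## 1 Introduction

A reinforcement learning agent that uses function approximation generalises between states whose representations are close. Behavioural metrics, such as bisimulation metrics (Ferns et al., 2004), specify which states ought to be close by comparing their rewards and, recursively, their successors.

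The MICo distance $U^\pi$ (Castro et al., 2021) compares independently sampled successors, which makes it convenient to learn from data. A state can then be at positive distance from itself, so the learnt representations reflect a *reduced* distance $\Pi U^\pi$, from which self-distances have been subtracted. From its definition, it is not even evident that $\Pi U^\pi$ is non-negative.

Castro et al. (2023) settled this by defining a positive definite kernel $k^\pi$ through a second recursion. Their main theorem states that the associated squared distance $d^\pi_{ks}$ equals $\Pi U^\pi$. Their proof runs both recursions from zero, matches expectations of the iterates through two inductions, and takes a limit. This suggests two questions:

1. Can the equivalence be read directly from the defining equations?
2. How is $k^\pi$ related to $U^\pi$ before any reduction is applied?

One observation answers both: the function $2k^\pi+U^\pi$ satisfies a Bellman equation with constant reward, and so is constant. Our contributions are as follows:

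- We check directly that $U^\pi$ and $k^\pi$ are well defined, so that no result of Castro et al. (2021; 2023) is assumed (Section 3.1).
- We give a short proof of the equivalence theorem under its original hypotheses (Section 3.2).
- We give a counterexample to the additive value function bound of Castro et al. (2023), and prove a replacement (Section 3.3).
- We recover their embedding results with the same constants (Section 3.4).

The proof of the main theorem is complete at the end of Section 3.2.

## 2 Background

This section fixes notation and describes the earlier work on which we draw.

### 2.1 Markov decision processes

We use the setting of Castro et al. (2023): a Markov decision process (MDP) with finite state space $\mathcal X$, rewards supported in $[-1,1]$, and discount factor $\gamma\in[0,1)$, together with an arbitrary policy $\pi$. Let $r^\pi_x$ be the expected reward at $x$ under $\pi$. Let $P$ be the transition matrix under $\pi$, whose row $\mathcal P^\pi_x$ is the law of the successor of $x$. The value function is
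$$V^\pi=\sum_{t\ge0}\gamma^tP^tr^\pi .$$

Given states $x$ and $y$, we write $\mathbb E_{x,y}$ for expectation over *independent* successors $X'\sim\mathcal P^\pi_x$ and $Y'\sim\mathcal P^\pi_y$. We identify functions $M:\mathcal X\times\mathcal X\to\mathbb R$ with matrices, so that
$$\mathbb E_{x,y}[M(X',Y')]=(PMP^\top)(x,y).$$
We write $\|M\|_\infty=\max_{x,y}|M(x,y)|$.

### 2.2 The MICo distance

**Definition 1** (Castro et al., 2021)**.** The *MICo distance* $U^\pi$ is the solution of
$$U^\pi(x,y)=|r^\pi_x-r^\pi_y|+\gamma\,\mathbb E_{x,y}[U^\pi(X',Y')].\tag{1}$$
The *reduced MICo distance* is
$$\Pi U^\pi(x,y)=U^\pi(x,y)-\tfrac12\big(U^\pi(x,x)+U^\pi(y,y)\big).$$

### 2.3 Reproducing kernel Hilbert spaces

A *positive definite kernel* on $\mathcal X$ is a symmetric positive semidefinite matrix $k$. Its reproducing kernel Hilbert space $\mathcal H_k$ is the span of the functions $\varphi(x)=k(x,\cdot)$, with inner product $\langle\varphi(x),\varphi(y)\rangle=k(x,y)$ (Aronszajn, 1950). We need only the expansion
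$$\|\varphi(x)-\varphi(y)\|_{\mathcal H_k}^2=k(x,x)+k(y,y)-2k(x,y).\tag{2}$$

### 2.4 Prior work on behavioural kernels

The kernel studied here and the equivalence theorem are due to Castro et al. (2023), and theirs is the only earlier proof we have seen. Kernel similarity metrics also appear in the thesis of Kastner (2022). Pavse et al. (2025) extend the kernel to state-action pairs, write its recursion in matrix form, and prove positivity of the one-step kernel using the kernel $\min\{a,b\}$. Our check of positivity is a variant of that argument, based on the standard representation of distances on a line by cuts (Deza and Laurent, 1997).

The closest idea to our main argument is the observation of Castro et al. (2021) that $U^\pi$ is a value function on pairs of states; Ferns and Precup (2014) proved a related result for bisimulation metrics. We combine it with two familiar facts. First, an affine change of rewards produces an affine change of values. Second, adding a constant to a kernel leaves its induced distance unchanged (see Sejdinovic et al., 2013, for the general correspondence). We have not seen the resulting identity between $k^\pi$ and $U^\pi$ stated before.

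## 3 The kernel similarity metric

We first define the kernel and its distance, then prove the equivalence, and then turn to consequences.

### 3.1 Definition

**Definition 2** (Castro et al., 2023)**.** The kernel $k^\pi$ is the solution of
$$k^\pi(x,y)=1-\tfrac12|r^\pi_x-r^\pi_y|+\gamma\,\mathbb E_{x,y}[k^\pi(X',Y')].\tag{3}$$
With $\varphi^\pi(x)=k^\pi(x,\cdot)$, the *kernel similarity metric* is
$$d^\pi_{ks}(x,y)=\|\varphi^\pi(x)-\varphi^\pi(y)\|^2_{\mathcal H_{k^\pi}}.$$

The following routine proposition shows that Definitions 1 and 2 make sense. This is its only role in the main theorem.

**Proposition 3.** *Each of (1) and (3) has exactly one solution, and $k^\pi$ is a positive definite kernel.*

*Proof.* Both equations have the form $M=G+\gamma PMP^\top$. The linear map $M\mapsto\gamma PMP^\top$ has norm at most $\gamma<1$ with respect to $\|\cdot\|_\infty$, so the unique solution is the geometric series
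$$M=\sum_{t\ge0}\gamma^tP^tG(P^t)^\top.\tag{4}$$
This is positive semidefinite whenever $G$ is. To check this for (3), let $\sigma_x(s)=1$ for $s<r^\pi_x$, and $\sigma_x(s)=-1$ otherwise. The product $\sigma_x\sigma_y$ equals $-1$ between $r^\pi_x$ and $r^\pi_y$, and $1$ elsewhere. Hence
$$1-\tfrac12|r^\pi_x-r^\pi_y|=\frac12+\frac14\int_{-1}^1\sigma_x(s)\,\sigma_y(s)\,ds.\tag{5}$$
The right-hand side is a positive constant plus a Gram matrix, and so is positive semidefinite. ∎

### 3.2 Equivalence with the reduced MICo distance

We now prove the main result. Its second assertion is Theorem 15 of Castro et al. (2023).

**Theorem 4.** *For all $x,y\in\mathcal X$,*
$$k^\pi(x,y)=\frac1{1-\gamma}-\frac12U^\pi(x,y),\tag{6}$$
*and consequently $d^\pi_{ks}(x,y)=\Pi U^\pi(x,y)$.*

*Proof.* Let $h=2k^\pi+U^\pi-\frac2{1-\gamma}$. Add (1) to twice (3), and subtract the identity $\frac2{1-\gamma}=2+\gamma\frac2{1-\gamma}$. The rewards cancel, leaving
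$$h(x,y)=\gamma\,\mathbb E_{x,y}[h(X',Y')].$$
Thus $\|h\|_\infty\le\gamma\|h\|_\infty$, so $h=0$, which is (6). Substituting (6) into (2), the constants cancel and we obtain
$$d^\pi_{ks}(x,y)=-\tfrac12U^\pi(x,x)-\tfrac12U^\pi(y,y)+U^\pi(x,y)=\Pi U^\pi(x,y).\qquad∎$$

**Remark 5.** For rewards in an interval of length $L>0$, Castro et al. (2023) use the one-step kernel $1-|r^\pi_x-r^\pi_y|/L$. Mapping that interval affinely onto $[-1,1]$ turns this into the one-step kernel of (3), and multiplies $U^\pi$ by $2/L$. Theorem 4 therefore gives $d^\pi_{ks}=\frac2L\Pi U^\pi$ in this normalisation.

### 3.3 A square-root value function upper bound

Let $X_t$ be the state at time $t$ when following $\pi$ from $x$, and let $F^x_t(s)=\Pr(r^\pi_{X_t}\le s)$. The next result expresses $\Pi U^\pi$ as a discounted sum of squared Cramér distances. It is a discounted version of the classical identity between energy and Cramér distances on the line (see Székely and Rizzo, 2013).

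**Proposition 6.** *For all $x,y\in\mathcal X$,*
$$\Pi U^\pi(x,y)=\sum_{t\ge0}\gamma^t\int_{-1}^1\big(F^x_t(s)-F^y_t(s)\big)^2\,ds,\tag{7}$$
*and*
$$|V^\pi(x)-V^\pi(y)|\le\sqrt{\frac{2}{1-\gamma}\,\Pi U^\pi(x,y)}.\tag{8}$$
*The constant in (8) is optimal for every $\gamma$.*

*Proof.* We have $\mathbb E[\sigma_{X_t}(s)]=1-2F^x_t(s)$, so (4) and (5) give
$$k^\pi(x,y)=\frac1{2(1-\gamma)}+\frac14\sum_{t\ge0}\gamma^t\int_{-1}^1(1-2F^x_t)(1-2F^y_t)\,ds.$$
Substituting into (2) and applying Theorem 4 yields (7). Next, $\mathbb E[r^\pi_{X_t}]=1-\int_{-1}^1F^x_t\,ds$, and hence
$$V^\pi(x)-V^\pi(y)=\sum_{t\ge0}\gamma^t\int_{-1}^1(F^y_t-F^x_t)\,ds.$$
Since $\sum_t\gamma^t\int_{-1}^1ds=2/(1-\gamma)$, the Cauchy–Schwarz inequality gives (8). Two absorbing states with rewards $1$ and $-1$ attain equality. ∎

Castro et al. (2023, Theorem 16) state a different, additive bound:
$$|V^\pi(x)-V^\pi(y)|\le\Pi U^\pi(x,y)+\frac12\sum_{n\ge0}\gamma^n\big(\Delta^\pi_n(x)+\Delta^\pi_n(y)\big),\tag{9}$$
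where
$$\Delta^\pi_n(x)=\sum_{z\in\mathcal X}P^n(x,z)\,\mathbb E_{z,z}\big[|r^\pi_{X'}-r^\pi_{Y'}|\big].$$
The correction term only detects randomness that affects the very next reward. The bound can fail when that effect is delayed.

**Proposition 7.** *For every $\gamma\in(0,1)$, there is a four-state MDP in which (9) is false.*

*Proof.* Take a single action and states $x,y,a,b$. State $x$ moves to $a$ or $y$ with probability $\frac12$ each, state $a$ moves to $b$, and states $b$ and $y$ are absorbing. The reward is $1$ at $b$ and $0$ elsewhere.

All successors of any given state have the same reward, so $\Delta^\pi_n\equiv0$ for every $n$. For $t\le1$ we have $F^x_t=F^y_t$. For $t\ge2$, the difference $F^y_t-F^x_t$ is $\frac12$ on $[0,1)$ and zero elsewhere. By (7),
$$\Pi U^\pi(x,y)=\frac{\gamma^2}{4(1-\gamma)}<\frac{\gamma^2}{2(1-\gamma)}=|V^\pi(x)-V^\pi(y)|.\qquad∎$$

All next-step reward variances vanish in this example, so it also contradicts the variance form of the bound (Castro et al., 2023, Proposition 17). The last step of the induction given for (9) treats the reduced iterates as if they obeyed recursion (1), which omits the self-distance terms.

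An additive bound does hold if the two trajectories are independent from the start. By (4), $U^\pi(x,y)=\sum_t\gamma^t\,\mathbb E|r^\pi_{X_t}-r^\pi_{Y_t}|$ for independent trajectories from $x$ and $y$. This gives the bound of Castro et al. (2021), which can be written as
$$|V^\pi(x)-V^\pi(y)|\le U^\pi(x,y)=\Pi U^\pi(x,y)+\tfrac12\big(U^\pi(x,x)+U^\pi(y,y)\big).$$

### 3.4 Euclidean embeddings

The embedding results of Castro et al. (2023, Corollary 18 and Theorem 19) do not depend on (9). As in that paper, we obtain them from the equivalence theorem and the Johnson–Lindenstrauss lemma. Write $x\sim_\pi y$ when $\Pi U^\pi(x,y)=0$.

**Corollary 8.** *There is a map $\phi_0:\mathcal X\to\mathbb R^{|\mathcal X|}$ with $\|\phi_0(x)-\phi_0(y)\|_2^2=\Pi U^\pi(x,y)$ for all $x,y$. Moreover, for $\varepsilon\in(0,1)$ and any integer $m\ge8\log(|\mathcal X/{\sim_\pi}|)/\varepsilon^2$, there is a map $\phi:\mathcal X\to\mathbb R^m$ such that for all $x,y$,*
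$$(1-\varepsilon)\,\Pi U^\pi(x,y)\le\|\phi(x)-\phi(y)\|_2^2\le(1+\varepsilon)\,\Pi U^\pi(x,y).$$

*Proof.* Factor $k^\pi=BB^\top$ with $B$ square, and let $\phi_0(x)$ be row $x$ of $B$. The first claim follows from (2) and Theorem 4. In particular, $x\sim_\pi y$ if and only if $\phi_0(x)=\phi_0(y)$, so the image of $\phi_0$ has exactly $|\mathcal X/{\sim_\pi}|$ points. The second claim follows by applying Lemma 9 (Appendix A) to these points. ∎

## 4 Discussion

The original proof of the equivalence works with the iterates $k_n$ and $U_n$ of the two recursions. A first induction (Castro et al., 2023, Lemma 22) compares three-term expectations over the successors of four arbitrary states. A second induction (their Lemma 14) transfers this to samples from two arbitrary measures. The theorem follows by specialising the measures and letting $n\to\infty$.

These auxiliary statements arise because the reduction $\Pi$ is applied before the two recursions are compared. Since $\Pi$ does not commute with averaging over independent successors, the induction has to carry extra terms. We compare the recursions first, while they still have the same linear part, and apply $\Pi$ once at the end. The comparison then needs no iterates, auxiliary measures or limits. Proposition 3 likewise replaces the contraction and completeness lemmas on the cone of kernels with a geometric series.

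The conclusion is also stronger. Equality of the reduced distances determines $k^\pi+\frac12U^\pi$ only up to a function of the form $f(x)+f(y)$, whereas (6) determines it exactly.

## 5 Conclusion

The kernel $k^\pi$ is a constant minus half the MICo distance, and the equivalence theorem of Castro et al. (2023) follows by substitution. Their embedding guarantees hold as stated. Their additive value function bound does not, but $V^\pi$ is Lipschitz with respect to the Hilbert space distance $\sqrt{\Pi U^\pi}$, with optimal constant $\sqrt{2/(1-\gamma)}$.

## A Supporting technical result

The following form of the lemma of Johnson and Lindenstrauss (1984) is used only in Corollary 8. The proof is the standard random projection argument (Indyk and Motwani, 1998; Dasgupta and Gupta, 2003), scaled so that the two tail bounds agree. We include it to verify the constant $8$ for every $\varepsilon\in(0,1)$, and claim no novelty for it.

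**Lemma 9.** *Let $S\subset\mathbb R^l$ have $n$ points, let $\varepsilon\in(0,1)$, and let $m\ge8\log(n)/\varepsilon^2$ be an integer. There is a linear map $f:\mathbb R^l\to\mathbb R^m$ such that for all $v,w\in S$,*
$$(1-\varepsilon)\|v-w\|_2^2\le\|f(v)-f(w)\|_2^2\le(1+\varepsilon)\|v-w\|_2^2.$$

*Proof.* We may assume $n\ge2$. Let $A$ be an $m\times l$ matrix of independent standard Gaussians. For distinct $v,w\in S$, put
$$Z=\frac{\|A(v-w)\|_2^2}{m\|v-w\|_2^2}.$$
Then $mZ$ is chi-squared with $m$ degrees of freedom, so $\mathbb E[e^{\lambda mZ}]=(1-2\lambda)^{-m/2}$ for $\lambda<\frac12$. Write $I(u)=u-1-\log u\ge0$. By Markov's inequality with $\lambda=\frac12(1-1/u)$, the quantity $e^{-mI(u)/2}$ bounds $\Pr(Z\ge u)$ when $u>1$, and bounds $\Pr(Z\le u)$ when $0<u<1$.

Let $c=\frac1{2\varepsilon}\log\frac{1+\varepsilon}{1-\varepsilon}$ and $u_\pm=c(1\pm\varepsilon)$. Since $c$ is the average of $1/s$ over $[1-\varepsilon,1+\varepsilon]$, we have $u_-<1<u_+$. The choice of $c$ also gives $I(u_-)=I(u_+)$, so both equal their average:
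$$I(u_\pm)=I(c)-\tfrac12\log(1-\varepsilon^2)\ge\tfrac12\varepsilon^2.$$
Therefore
$$\Pr\big(Z/c\notin[1-\varepsilon,1+\varepsilon]\big)\le2e^{-m\varepsilon^2/4}\le2/n^2.$$
Summing over the $\binom n2$ pairs gives a failure probability below $1$, so some realisation of $f=A/\sqrt{cm}$ has the required property. ∎
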